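\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\pr}{\mathsf{P}}
\newcommand{\ep}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{A Cram\'er moderate deviation theorem for Hotelling's $T^2$-statistic\\ under arbitrary alternatives and convex hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known Cram\'er moderate deviation theorems for Hotelling's $T^2$-statistic assume that the null hypothesis is true. We prove one that holds for every value of the means. If $\delta^2$ is the noncentrality, $n$ is the smaller sample size and $\tau=1+(x-\delta)_+$, then under finite third moments the noncentral chi-squared approximation to $\pr(T^2\ge x^2)$ has relative error $O(\{\tau(1+x)\}^{3/2}/\sqrt n)$. At $\delta=0$ this is the best known null bound. Under $p$th moments, $p>2$, the relative error vanishes when $\tau^2(1+x)=o(n^{1/2})$ and $\tau(1+x)=o(n^{1-2/p})$, and we show that neither condition can be relaxed. These results follow from an inequality, free of moment assumptions, that holds uniformly over all closed convex hypotheses on the means of several samples. As an application we find the power of the global test based on the maximum of $e^{o(n^{1/3})}$ independent statistics, uniformly over all alternatives.
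\end{abstract}

\section{Introduction}

Suppose that two populations are compared at $m$ locations, by testing
\begin{equation}\label{tests}
H_{0i}:\mu_{1i}=\mu_{2i}\quad\text{versus}\quad H_{1i}:\mu_{1i}\ne\mu_{2i},\qquad 1\le i\le m,
\end{equation}
where the means are vectors of a fixed dimension $d$. The usual procedures reject $H_{0i}$ when the Hotelling statistic at location $i$ exceeds a threshold of order $\log m$. Their behavior depends on two kinds of tail probability.
\begin{itemize}
\item \emph{At null locations} the tail probabilities determine the number of false rejections.
\item \emph{At non-null locations} they determine the number of discoveries and the power. When the signals are numerous but weak, each is found with a very small probability, and the power is governed by the sum of these probabilities.
\end{itemize}
In both cases an approximation is useful only if its relative error is small.

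The first kind is well understood. For Student's statistic see Shao (1999), Jing, Shao and Wang (2003) and Fan, Hall and Yao (2007). For Hotelling's statistic, Dembo and Shao (2006) found logarithmic asymptotics. Liu and Shao (2013) proved that, under the null hypothesis, $\pr(T_n^2\ge x^2)/\pr(\chi^2_d\ge x^2)\to1$ for $x=o(n^{1/6})$, given comparable sample sizes and moments of some order greater than three. They conjectured that three moments are enough. This has been confirmed by Jing, Liu, Wang and Zhou (2026) for one sample, and by Liu, Shao, Shi and Xu (2026) for one and two samples. The last paper is the closest to ours. It bounds the relative error under the null hypothesis by $O((1+x)^pn^{1-p/2})$ for $2<p\le3$, without a balance condition on the sample sizes.

Much less is known about the second kind. For $d=1$, Wang and Hall (2009), Delaigle, Hall and Jin (2011) and Gao, Shao and Shi (2022) obtained skewness-corrected expansions under fourth moments, with a shift that is at most a fixed fraction of the threshold. Bentkus, Jing, Shao and Zhou (2007) described the limit laws of the noncentral $t$-statistic. For $d\ge2$ there are absolute error bounds [Pinelis and Molzon (2016)], but we know of no moderate deviation theorem. This leads to the following question.
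\begin{quote}
For which thresholds and which alternatives does the noncentral chi-squared distribution give the tail of $T_n^2$ with vanishing relative error?
\end{quote}

We show that the answer involves two scales, the threshold $x$ and the gap $\tau=1+(x-\delta)_+$ between the threshold and the signal. Under bounded $p$th moments,
\[
\frac{\pr(T_n^2\ge x^2)}{\pr(\chi_d^2(\delta^2)\ge x^2)}\to1
\quad\text{if}\quad \tau^2(1+x)=o(n^{1/2})\ \text{ and }\ \tau(1+x)=o(n^{1-2/p}),
\]
and both conditions are needed. The range $o(n^{1/6})$ is the case $\delta=0$, $p\ge3$. When the signal is close to the threshold, the range grows to $o(n^{1/3})$ under three moments and to $o(n^{1/2})$ under four. Thus moments beyond the third, which do not enlarge the uniform range under the null hypothesis, do enlarge it under alternatives.

The proof does not use the rotational symmetry of the null problem. It applies to the Studentized distance from several sample means to any closed convex set, with constants that do not depend on the set. It therefore also covers several-sample tests, one-sided and order-restricted tests, and tests of bounded differences.

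Section 2 states the moderate deviation theorems and Section 3 applies them to global testing. Section 4 contains the proofs.

\section{A Cram\'er type moderate deviation theorem for Hotelling's $T^2$-statistic under alternatives}

Let $X_{ji}$, $1\le j\le k$, $1\le i\le n_j$, be independent random vectors in $\R^d$, and put
\[
\bar X_j=\frac1{n_j}\sum_{i=1}^{n_j}X_{ji},\qquad V_j=\frac1{n_j}\sum_{i=1}^{n_j}(X_{ji}-\bar X_j)(X_{ji}-\bar X_j)'.
\]
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\bar\Phi$ for the standard normal tail. The statistics below may be given any values on the event that some $V_j$ is singular.

First let $k=2$, and let the $j$th sample be i.i.d.\ with mean $\mu_j$ and positive definite covariance matrix $\Sigma_j$. Hotelling's statistic and its noncentrality are
\[
T_n^2=(\bar X_1-\bar X_2)'\Big(\frac{V_1}{n_1}+\frac{V_2}{n_2}\Big)^{-1}(\bar X_1-\bar X_2),\qquad
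\delta^2=(\mu_1-\mu_2)'\Big(\frac{\Sigma_1}{n_1}+\frac{\Sigma_2}{n_2}\Big)^{-1}(\mu_1-\mu_2),
\]
with $\delta\ge0$. Let $\chi_d^2(\delta^2)$ be a noncentral chi-squared variable and set
\[
L_p=\sum_{j=1}^2 n_j^{1-p/2}\,\ep\|\Sigma_j^{-1/2}(X_{j1}-\mu_j)\|^p .
\]

\begin{theorem}\label{th1}
For $x>0$ put $\tau=1+(x-\delta)_+$, $h=\{\tau(1+x)\}^{1/2}$ and
\[
\eps_p=\begin{cases}h^pL_p,&2<p\le3,\\ \tau h^2L_3+h^pL_p,&3<p\le4.\end{cases}
\]
There are positive constants $c_d$ and $C_d$, depending only on $d$, such that for all $n_1,n_2,\mu_1,\mu_2$ and $x$ with $\eps_p\le c_d$,
\begin{equation}\label{main1}
\Big|\frac{\pr(T_n^2\ge x^2)}{\pr(\chi_d^2(\delta^2)\ge x^2)}-1\Big|\le C_d\,\eps_p .
\end{equation}
\end{theorem}

When $\delta=0$ we have $h=1+x$. Then (\ref{main1}) with $p\le3$ is the two-sample bound of Liu, Shao, Shi and Xu (2026, Theorem 2.2), which implies Theorem 2.1 of Liu and Shao (2013). The next result identifies the range of validity in the $(x,\delta)$-plane. In it, the distributions may depend on $n=\min(n_1,n_2)\to\infty$.

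\begin{theorem}\label{th2}
Let $p>2$, $x_n>0$, $\delta_n\ge0$ and $\tau_n=1+(x_n-\delta_n)_+$. Consider the conditions
\begin{equation}\label{range}
\tau_n^2(1+x_n)=o(n^{1/2}),\qquad \tau_n(1+x_n)=o(n^{1-2/p}).
\end{equation}
\begin{enumerate}
\item[(i)] If (\ref{range}) holds, the noncentrality is $\delta_n^2$ and the moments $\ep\|\Sigma_j^{-1/2}(X_{j1}-\mu_j)\|^p$ are bounded, then $\pr(T_n^2\ge x_n^2)/\pr(\chi^2_d(\delta_n^2)\ge x_n^2)\to1$.
\item[(ii)] Let $d=1$, $n_1=n_2=n$ and $\delta_n\le x_n=o(\sqrt n)$. If either condition in (\ref{range}) fails, then there are distributions with noncentrality $\delta_n^2$ and bounded standardized $p$th moments for which this ratio has upper limit greater than one.
\end{enumerate}
\end{theorem}

Theorem \ref{th1} is a special case of a result for general hypotheses. Now let $k\ge1$, and allow the observations within a sample to have different distributions. For a nonempty closed convex set $K\subsetneq\R^{kd}$, the Wald statistic for the hypothesis that the vector of means lies in $K$ is
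\[
T_K^2=\inf_{(z_1,\dots,z_k)\in K}\ \sum_{j=1}^k n_j(\bar X_j-z_j)'V_j^{-1}(\bar X_j-z_j).
\]
Fix any vectors $\mu_j$ and any positive definite matrices $\Sigma_j$. Define $\tilde T_K^2$ in the same way, with $V_j$ replaced by $\Sigma_j$ and the $\bar X_j$ replaced by independent $N(\mu_j,\Sigma_j/n_j)$ vectors. Given $x>0$ and $\tau\ge1$, put
\[
h=\{\tau(1+x)\}^{1/2},\qquad \xi_{ji}=n_j^{-1/2}\Sigma_j^{-1/2}(X_{ji}-\mu_j),\qquad \bar\xi_{ji}=\xi_{ji}I\{h\|\xi_{ji}\|\le1\},
\]
and
\begin{equation}\label{Delta}
\begin{split}
\Delta={}&\sum_{j,i}\Big\{\pr(h\|\xi_{ji}\|>1)+\tau\|\ep\bar\xi_{ji}\|+\tau h^2\ep\|\bar\xi_{ji}\|^3+h^4\ep\|\bar\xi_{ji}\|^4\Big\}\\
&+h^2\sum_j\Big\|\sum_i\ep\bar\xi_{ji}\bar\xi_{ji}'-I_d\Big\| .
\end{split}
\end{equation}

\begin{theorem}\label{th3}
Let $a\ge1$ and $\gamma=\pr(\tilde T_K^2\ge x^2)$. There are positive constants $c$ and $C$, depending only on $kd$ and $a$, such that if $1\le\tau\le a(1+x)$ and $\Delta\le c$, then
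\begin{equation}\label{main3}
|\pr(T_K^2\ge x^2)-\gamma|\le C\Delta\,(\gamma+e^{-\tau^2}).
\end{equation}
In particular, suppose that $(\mu_1,\dots,\mu_k)$ is not an interior point of $K$, and let
\[
\delta^2=\inf_{(z_1,\dots,z_k)\in K}\sum_jn_j(\mu_j-z_j)'\Sigma_j^{-1}(\mu_j-z_j),\qquad \tau=1+(x-\delta)_+ .
\]
Then $|\pr(T_K^2\ge x^2)/\gamma-1|\le C\Delta$ whenever $\Delta\le c$.
\end{theorem}

If $\ep X_{ji}=\mu_j$ and $\Sigma_j$ is the average covariance matrix of the $j$th sample, then
\begin{equation}\label{Lyap}
\Delta\le C\sum_{j,i}\ep\Big[h^2\|\xi_{ji}\|^2\min\big\{1,\ \tau\|\xi_{ji}\|+h^2\|\xi_{ji}\|^2\big\}\Big].
\end{equation}
Indeed, $\tau\le\sqrt a\,h$, and the first, second and last terms of (\ref{Delta}) are each at most a constant multiple of $h^2\sum\ep\|\xi_{ji}\|^2I\{h\|\xi_{ji}\|>1\}$.

\begin{remark}
For $k=1$ and $K$ a point, $T_K^2$ is the one-sample Hotelling statistic. For $K=\{z_1=\dots=z_k\}$ it is the several-sample statistic of James (1954), up to the divisors in $V_j$, and $\tilde T_K^2$ is $\chi^2_{(k-1)d}(\delta^2)$. If $K$ is a cone with vertex at the true means, $\tilde T_K^2$ has a chi-bar-squared distribution. In all these cases bounded third moments give relative error $O((1+x)^3/\sqrt n)$, with $n=\min_j n_j$, under the hypothesis and under every alternative. We know of no earlier relative error bound of this kind for general convex $K$, even when $\delta=0$.
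\end{remark}

\begin{remark}
Theorem \ref{th3} assumes no moments. For example, let $k=d=1$, $K=\{0\}$, and let the observations be symmetric with $\pr(|X|>u)=u^{-2}$ for $u\ge1$. Take $\mu_1=0$, and $\Sigma_1=\sigma^2$ with $\sigma$ the larger root of $\sigma^2=2\log(\sigma\sqrt n/h)$. Then $\Delta\le4h^2/\sigma^2$, and the relative error vanishes for $x=o(\sqrt{\log n})$.
\end{remark}

\begin{remark}
The theorems concern upper tails. For the type II error $\pr(T_n^2<x^2)$ with $\delta>x$ they give an absolute bound only. We do not track the dependence of the constants on the dimension.
\end{remark}

\section{Global testing}

Return to (\ref{tests}). Let $T_{ni}^2$ and $\delta_i^2$ be the statistic and the noncentrality at location $i$. Fix $0<\alpha<1$ and define $x_m>0$ by $\pr(\chi_d^2\ge x_m^2)=1-(1-\alpha)^{1/m}$. The global test rejects the intersection of the $H_{0i}$ when $\max_iT_{ni}^2\ge x_m^2$. Put $\gamma_i=\pr(\chi_d^2(\delta_i^2)\ge x_m^2)$.

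\begin{theorem}\label{th4}
Suppose that the standardized third moments are bounded over all locations, and that $\eta_n=(1+\log m)^{3/2}/\sqrt n\to0$, where $n=\min(n_1,n_2)$. Parts (i) and (ii) hold uniformly over all values of the means.
\begin{enumerate}
\item[(i)] Under any dependence between locations, the expected number of indices $i$ in a set $A$ with $T_{ni}^2\ge x_m^2$ is $(1+O(\eta_n))\sum_{i\in A}\gamma_i$.
\item[(ii)] If the locations are independent, the power of the global test is $1-\prod_{i=1}^m(1-\gamma_i)+O(\eta_n)$.
\item[(iii)] Suppose that the locations are independent, $m\to\infty$ and $0<\beta<1$. Let $\lfloor m^{1-\beta}\rfloor$ of the $\delta_i^2$ equal $2\lambda\log m$ and let the rest be zero. Then the power tends to $1$ if $\lambda>(1-\sqrt{1-\beta})^2$, and to $\alpha$ if $\lambda<(1-\sqrt{1-\beta})^2$.
\end{enumerate}
\end{theorem}

The boundary in (iii) is the one found for the maximum of Gaussian scores by Donoho and Jin (2004). Theorem 3.5 of Liu and Shao (2013) allows dependent locations, but it needs one signal with $\lambda>1$. Weaker signals are detected through many tail probabilities that tend to zero, and it is these that Theorem \ref{th1} evaluates.

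\section{Proof of main results}

Put $D=kd$. In Sections 4.1 and 4.2, $c$ and $C$ denote positive constants depending only on $D$ and $a$, and $Z$ is a standard normal vector in $\R^D$. We often use
\[
h\ge1,\qquad \tau^2\le ah^2,\qquad x\le h^2/\tau .
\]
For an event $E$ write $\pr^*(E)=\pr(E)+e^{-\tau^2}$, and put $\gamma^*=\gamma+e^{-\tau^2}$.

\subsection{Proof of Theorem \ref{th3}}

Place $\xi_{ji}$ in the $j$th block of $\R^D$, with zeros elsewhere, and relabel all these vectors as $\xi_1,\dots,\xi_N$. Let $S_{(j)}$ be the sum over the $j$th sample and put
\[
S=\sum_i\xi_i,\qquad W=\sum_i\xi_i\xi_i',\qquad V=W-\sum_jn_j^{-1}S_{(j)}S_{(j)}' .
\]
Replace $K$ by its image under the map $(z_j)\mapsto(n_j^{1/2}\Sigma_j^{-1/2}(z_j-\mu_j))$. Then $T_K^2=\inf_{z\in K}(S-z)'V^{-1}(S-z)$ whenever $V$ is positive definite. Let $\sigma_K(\theta)=\sup_{z\in K}\theta'z$. For $s\in\R^D$ and a positive definite matrix $A$, define
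\[
f(s,A)=\max_{\|\theta\|=1}\big\{\theta's-\sigma_K(\theta)-x(\theta'A\theta)^{1/2}\big\}.
\]
The maximum is finite and attained, because $K$ is a nonempty proper subset and $\sigma_K$ is lower semicontinuous. The open convex set $K+\{z:z'A^{-1}z<x^2\}$ has support function $\sigma_K(\theta)+x(\theta'A\theta)^{1/2}$. By separation, $f(s,A)\ge0$ exactly when $s$ is outside this set. Hence $T_K^2\ge x^2$ is equivalent to $f(S,V)\ge0$, and $\gamma=\pr(f(Z,I)\ge0)$.

Call a function on $\R^D$ \emph{regular} if it is convex and has a subgradient of length one at every point. The function $f(\cdot,A)$ is regular, since a maximizing $\theta$ is such a subgradient. Also
\begin{equation}\label{lip}
|f(s,A)-f(s,A_1)|\le x\|A-A_1\|\qquad\text{if }A,A_1\succeq I/4 .
\end{equation}

The main step is the following result for bounded summands, which is proved in Section 4.2.

\begin{proposition}\label{prop}
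There is $r\in(0,1/4]$, depending only on $D$, with the following property. Let $\rho=\sqrt r/2$, and let $\hat\xi_1,\dots,\hat\xi_N$ be independent with $\|\hat\xi_i\|\le\rho/h$ and
\begin{equation}\label{hyp}
h^2\Big\|\sum_i\ep\hat\xi_i\hat\xi_i'-I\Big\|+\sum_i\big\{\tau\|\ep\hat\xi_i\|+\tau h^2\ep\|\hat\xi_i\|^3+h^4\ep\|\hat\xi_i\|^4\big\}\le\eps\le c .
\end{equation}
Put $\hat S=\sum\hat\xi_i$, $\hat W=\sum\hat\xi_i\hat\xi_i'$ and $E_0=\{\|\hat W-I\|\le r\}$. Then $\pr(E_0^c)\le C\eps e^{-\tau^2}$ and, for every $K$,
\begin{align}
|\pr(f(\hat S,\hat W)\ge u,\ E_0)-\gamma|&\le C\eps\gamma^*&&\text{for }|u|\le\eps/\tau,\label{pa}\\
\pr(f(\hat S,\hat W)\ge-u,\ E_0)&\le Ce^{C\tau u}\gamma^*&&\text{for }u\ge0.\label{pb}
\end{align}
\end{proposition}

Let $J=\{i:\|\xi_i\|>\rho/h\}$ and $p_i=\pr(i\in J)$. Since $p_i\le\pr(h\|\xi_i\|>1)+\rho^{-4}h^4\ep\|\bar\xi_i\|^4$, we have $\sum p_i\le C\Delta$. Set $\hat\xi_i=\xi_i$ if $i\notin J$. If $i\in J$, let $\hat\xi_i$ be an independent draw from the law of $\xi_i$ given $\|\xi_i\|\le\rho/h$. The $\hat\xi_i$ are independent of each other and of $J$. Both $\hat\xi_i$ and $\bar\xi_i$ are bounded by $1/h$, and they agree unless $i\in J$. Replacing one by the other therefore changes the left side of (\ref{hyp}) by at most $Cp_i$. So (\ref{hyp}) and $\sum p_i\le\eps$ hold with $\eps=C_1\Delta$, for a suitable constant $C_1$.

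We next control the centering in $V$. Let $n_*=\min_jn_j$. By (\ref{hyp}), the sum of $\ep\|\hat\xi_i\|^2$ over the $j$th sample is at least $1/2$. By H\"older's inequality the sum of $\ep\|\hat\xi_i\|^3$ over that sample is at least $1/(3\sqrt{n_j})$. Thus
\begin{equation}\label{nstar}
n_*\ge\tau^2h^4/(9\eps^2).
\end{equation}
Let $E=E_0\cap\{\|\hat S\|\le\tau/(3\sqrt\eps)\}$. As $\tau\|\hat\xi_i\|\le\sqrt a$, we have $\ep e^{\tau\theta'\hat S}\le e^{C\tau^2}$ for every unit vector $\theta$. Markov's inequality for each coordinate gives
\begin{equation}\label{Ec}
\pr(E^c)\le C\eps e^{-\tau^2}+2D\exp\{C\tau^2-\tau^2/(3\sqrt{D\eps})\}\le C\eps e^{-\tau^2}.
\end{equation}
On $E$, (\ref{nstar}) gives $\|\hat S\|^2/n_*\le\eps/h^4$. Put $c_0=1/(16a^2)$. We distinguish three cases according to $q=|J|$.

\emph{Case 1: $q=0$.} Here $S=\hat S$, and $\|V-\hat W\|\le\eps/h^4$ on $E$. By (\ref{lip}), $|f(S,V)-f(\hat S,\hat W)|\le\eps/\tau$ on $E$. Since $J$ is independent of the $\hat\xi_i$ and $\pr(q=0)\ge1-\eps$, (\ref{pa}) and (\ref{Ec}) give
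\begin{equation}\label{case1}
|\pr(T_K^2\ge x^2,\ q=0)-\gamma|\le C\eps\gamma^* .
\end{equation}

\emph{Case 2: $1\le q\le c_0\tau^2$.} We use a form of the deletion inequality (5.7) of Jing, Shao and Wang (2003), which is also the basis of the truncation in Liu and Shao (2013). In this case $\tau\ge4a$, so $1+x\ge4$. Consequently
\[
x\ge\tau/(2a),\qquad 2q\le x^2,\qquad 3q/h^2\le1/4,\qquad q\le n_*/4 .
\]
Work on $E$. Fix a unit vector $\theta$, and put $B=\sum_{i\in J}(\theta'\xi_i)^2$ and $S^\circ=\sum_{i\notin J}\xi_i$. Then $\|S^\circ-\hat S\|\le q/h$, and so $2\|S^\circ\|^2/n_*\le4\eps/h^4+q/h^2\le2q/h^2$. The samples occupy orthogonal blocks, so the Cauchy--Schwarz inequality gives
\[
\sum_j\frac{(\theta'S_{(j)})^2}{n_j}\le\frac{2\|S^\circ\|^2+2qB}{n_*}\le\frac{2q}{h^2}+\frac B2 .
\]
Also $\theta'W\theta\ge\theta'\hat W\theta-q/h^2+B$. Therefore
\[
\theta'V\theta\ge v+B/2,\qquad\text{where } v=\theta'\hat W\theta-3q/h^2\in[1/2,\,5/4].
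\]
In particular $V$ is positive definite. Now $\theta'S\le\theta'\hat S+q/h+\sqrt{qB}$, and by the Cauchy--Schwarz inequality $\sqrt{qB}+\sqrt{(x^2-2q)v}\le x\sqrt{v+B/2}$. Hence
\begin{align*}
\theta'S-x(\theta'V\theta)^{1/2}&\le\theta'\hat S+q/h-(x-2q/x)\sqrt v\\
&\le\theta'\hat S-x(\theta'\hat W\theta)^{1/2}+q/h+3q/x+3xq/h^2 .
\end{align*}
It follows that $f(S,V)\le f(\hat S,\hat W)+Cq/\tau$. Using independence, $\pr(q=l)\le\eps^l/l!$ and (\ref{pb}), we get
\begin{equation}\label{case2}
\pr(T_K^2\ge x^2,\ 1\le q\le c_0\tau^2,\ E)\le C\gamma^*\sum_{l\ge1}\frac{\eps^le^{Cl}}{l!}\le C\eps\gamma^* .
\end{equation}

\emph{Case 3: $q>c_0\tau^2$.} This event has probability at most $\eps^{1+\lfloor c_0\tau^2\rfloor}$. If $\eps\le e^{-1/c_0}$, this is at most $C\eps e^{-\tau^2}$.

Case 3 and (\ref{Ec})--(\ref{case2}) prove (\ref{main3}). For the last assertion take $a=1$. The origin is at distance $\delta$ from the transformed set $K$ and is not in its interior, so $\sigma_K(\theta)\le-\delta$ for some unit vector $\theta$. Thus $\gamma\ge\bar\Phi(x-\delta)\ge ce^{-\tau^2}$. \qed

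\subsection{Proof of Proposition \ref{prop}}

We condition on the larger summands and replace the sum of the smaller ones by a Gaussian vector. The result is a smooth function of the larger summands, which we treat by Lindeberg's method. Conditioning arguments of this type go back at least to Bentkus and G\"otze (1996), and the same two-step scheme was used by Cai and Fang (2026) to bound Wasserstein distances for self-normalized sums. Here each step must be carried out in relative error, on the two scales $\tau$ and $h$, and uniformly in $K$. The four lemmas below provide this.

\begin{lemma}\label{le1}
Let $Y$ be Gaussian in $\R^D$ with mean $\mu$ and covariance matrix $\Gamma$, where $I/8\preceq\Gamma\preceq8I$.
\begin{enumerate}
\item[(i)] For fixed $l,b\ge0$ and any event $E$,
\[
\ep\big[(1+\|Y-\mu\|)^le^{b\|Y-\mu\|/\tau};E\big]\le C_{l,b}\,\tau^l\,\pr^*(E).
\]
\item[(ii)] Let $Y_1$ be Gaussian with mean $\mu+v$ and covariance matrix $\Gamma_1$, where $I/8\preceq\Gamma_1\preceq8I$ and $\|\Gamma_1-\Gamma\|\le\tau^{-2}$. Then $\pr(Y_1\in R)\le Ce^{C\tau\|v\|}\pr^*(Y\in R)$ for every Borel set $R$.
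\item[(iii)] If $g$ is regular and $u>0$, then $\pr(|g(Y)|\le u)\le C\tau ue^{C\tau u}\pr^*(g(Y)\ge0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $A$ be a large constant. On $\{\|Y-\mu\|\le A\tau\}$ the weight is at most $C_{l,b}\tau^l$. By the Cauchy--Schwarz inequality, the complement contributes at most $C_{l,b}e^{-\tau^2}$.

(ii) If $\|v\|>\tau$ the right side is at least one. Otherwise $\pr(\|Y_1-\mu\|>A\tau)\le Ce^{-\tau^2}$, and on $\{\|z-\mu\|\le A\tau\}$ the ratio of the two densities is at most $Ce^{C\tau\|v\|}$.

(iii) For each of the $2D$ signed coordinate vectors $e$, let
\[
F_e=\{z:\ |g(z)|\le u,\ g(z+\lambda e)\ge g(z)+\lambda/\sqrt D\text{ for all }\lambda\ge0\}.
\]
These closed sets cover $\{|g|\le u\}$, because $g$ is regular. Put $w=3\sqrt D\,u$. For $j\ge1$ the set $F_e+jwe$ lies in $\{g\ge2u\}$, so it misses $F_e$. These translates are therefore pairwise disjoint. If $\tau u>1$, apply (ii) to $\pr(Y\in F_e)\le\pr(g(Y+we)\ge0)$. If $\tau u\le1$, let $M=\lceil1/(\tau u)\rceil$, so that $Mw\le6\sqrt D/\tau$. The density $\varphi$ of $Y$ satisfies $\varphi(z-v)\le\varphi(z)e^{8\|z-\mu\|\|v\|}$. Summing over the first $M$ translates and using (i),
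\[
M\,\pr(Y\in F_e)\le\ep\big[e^{C\|Y-\mu\|/\tau};g(Y)\ge0\big]\le C\pr^*(g(Y)\ge0).\qedhere
\]
\end{proof}

The next lemma is a Cram\'er theorem for complements of convex sets, proved by local changes of measure in the manner of von Bahr (1967). We use the following theorem of Bentkus (2005). If $\eta_i$ are independent centered vectors in $\R^D$ whose sum has identity covariance matrix, then for every convex Borel set $A$,
\begin{equation}\label{bentkus}
\Big|\pr\Big(\sum\eta_i\in A\Big)-\pr(Z\in A)\Big|\le C\sum\ep\|\eta_i\|^3 .
\end{equation}

\begin{lemma}\label{le2}
Let $\eta_i$ be independent with $\|\eta_i\|\le\ell$, where $\tau^3\ell\le c$. Suppose that $U=\sum\eta_i$ has covariance matrix between $I/4$ and $4I$, and let $Y$ be Gaussian with the same mean and covariance matrix. Then, for every closed set $R$ with convex complement,
\[
|\pr(U\in R)-\pr(Y\in R)|\le C\tau^3\ell\,\pr^*(Y\in R).
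\]
\end{lemma}

\begin{proof}
After an affine map we may assume that $\ep\eta_i=0$, $\|\eta_i\|\le4\ell$ and $Y=Z$. Then $\sum\ep\|\eta_i\|^3\le C\ell$. Partition $\R^D$ into half-open unit cubes, and consider those that meet $R\cap\{\|s\|\le\ell^{-1/3}\}$. By Bernstein's inequality, the part of $R$ outside these cubes has probability at most $C\exp(-c\ell^{-2/3})\le C\ell e^{-\tau^2}$ under both laws.

Fix such a cube $Q$, and let $z$ be a point of least norm in $\bar Q\cap R$, so that $\ell\|z\|^3\le1$. Let $\pr_z$ have density proportional to $e^{z'U}$. Under $\pr_z$ the $\eta_i$ are independent, and the sum of their third absolute central moments is $O(\ell)$. The third derivatives of the cumulant generating function of $U$ are $O(\ell)$ on the segment from $0$ to $z$. Hence
\[
\log\ep e^{z'U}=\tfrac12\|z\|^2+O(\ell\|z\|^3),\qquad \ep_zU=z+O(\ell\|z\|^2),\qquad \mathsf{Cov}_z(U)=I+O(\ell\|z\|).
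\]
Apply (\ref{bentkus}) under $\pr_z$ and compare the two Gaussian laws in total variation. For every convex Borel set $A$ this gives
\begin{equation}\label{tiltBE}
|\pr_z(U\in A)-\pr(Z+z\in A)|\le C\ell(1+\|z\|)^2 .
\end{equation}
Let $\psi(s)=e^{-z'(s-z)}I\{s\in Q\cap R\}$. On $Q\cap R$ we have $\|s\|\ge\|z\|$ and $\|s-z\|^2\le D$, so $\psi\le e^{D/2}$. Each set $\{\psi>\lambda\}$ is the difference of two nested convex sets. By (\ref{tiltBE}), $|\ep_z\psi(U)-\ep\psi(Z+z)|\le C\ell(1+\|z\|)^2$. Moreover,
\[
\pr(U\in Q\cap R)=e^{-\|z\|^2}\,\ep e^{z'U}\,\ep_z\psi(U),\qquad \pr(Z\in Q\cap R)=e^{-\|z\|^2/2}\,\ep\psi(Z+z).
\]
These two probabilities therefore differ by at most
\begin{equation}\label{cube}
C\ell\|z\|^3\,\pr(Z\in Q\cap R)+C\ell(1+\|z\|)^2e^{-\|z\|^2/2}.
\end{equation}
Since $z\in R$ and $R^c$ is convex, at least one of $z+v$ and $z-v$ is in $R$ for every $v$. So $R$ contains at least half of the volume of $z+\{v:\|v\|\le1,\ |z'v|\le1\}$. This set has volume at least $c/(1+\|z\|)$, and the normal density on it is at least $ce^{-\|z\|^2/2}$. Thus
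\[
e^{-\|z\|^2/2}\le C(1+\|z\|)\,\pr(Z\in R,\ \|Z-z\|\le1).
\]
The unit balls belonging to different cubes have bounded overlap. The sum of (\ref{cube}) over all cubes is hence at most $C\ell\,\ep[(1+\|Z\|)^3;Z\in R]$, and Lemma \ref{le1}(i) completes the proof.
\end{proof}

\begin{lemma}\label{le3}
Let $\eta_i$, $U$ and $Y$ be as in Lemma \ref{le2}. Suppose that the covariance matrix $\Gamma$ of $U$ is between $I/2$ and $2I$, that $\sum\ep\|\eta_i\|^2\le2D$, and that $\tau h^2\ell\le b\le c$. Put $H=\sum(\eta_i\eta_i'-\ep\eta_i\eta_i')$. Then, for every regular $g$,
\[
\pr\big(|g(U)|\le b/\tau+x\|H\|\big)\le Cb\,\pr^*(g(Y)\ge0).
\]
\end{lemma}

\begin{proof}
Put $\Lambda=\|H\|/(\tau\ell)$, so that $x\|H\|\le b\Lambda/\tau$. The event in question is contained in the union over $j\ge0$ of $\{\Lambda\ge j,\ |g(U)|\le u_j\}$, where $u_j=(j+2)b/\tau$. If $\Lambda\ge j$, then some entry of $\pm H/(\tau\ell)$ is at least $j/D$. Fix the entry and the sign, and write this entry as $\sum\zeta_i$. The $\zeta_i$ are independent and centered, with $|\zeta_i|\le2\ell/\tau$ and $\sum\ep\zeta_i^2\le2D/\tau^2$. In particular $\ep e^{\sum\zeta_i}\le C$.

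Let $\mathsf Q$ have density proportional to $e^{\sum\zeta_i}$. Under $\mathsf Q$ the $\eta_i$ are independent, and the mean of $U$ moves by at most
\[
C\sum(\ep\|\eta_i\|^2)^{1/2}(\ep\zeta_i^2)^{1/2}\le C/\tau .
\]
The law of each $\eta_i$ is multiplied by a density between $e^{-4\ell/\tau}$ and $e^{4\ell/\tau}$. A variance is a minimum of mean squared deviations, so the covariance matrix of $U$ under $\mathsf Q$ lies between $e^{-4\ell/\tau}\Gamma$ and $e^{4\ell/\tau}\Gamma$. It is therefore within $C\ell/\tau\le\tau^{-2}$ of $\Gamma$.

Let $Y_1$ be Gaussian with the mean and covariance matrix of $U$ under $\mathsf Q$. Apply Lemma \ref{le2} under $\mathsf Q$ to the sets $\{g\ge-u\}$ and $\{g\ge2u\}$, and note that $\tau^3\ell\le ab$. Parts (iii) and (ii) of Lemma \ref{le1} then give
\begin{align*}
\mathsf Q(|g(U)|\le u)&\le\pr(|g(Y_1)|\le2u)+Cb\,\pr^*(g(Y_1)\ge-u)\\
&\le C(\tau u+b)e^{C\tau u}\,\pr^*(g(Y)\ge0).
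\end{align*}
Consequently
\[
\pr\Big(\sum\zeta_i\ge j/D,\ |g(U)|\le u_j\Big)\le Ce^{-j/D}(j+3)\,b\,e^{C(j+2)b}\,\pr^*(g(Y)\ge0).
\]
For small $b$ the sum over $j$, entries and signs is at most $Cb\,\pr^*(g(Y)\ge0)$.
\end{proof}

For positive definite $A$ and $\Gamma$, define
\[
G(s,A,\Gamma)=\pr\big(f(s+\Gamma^{1/2}Z,A)\ge0\big),\qquad G^*=G+e^{-\tau^2}.
\]
Let $\mathcal O(r)$ be the convex set of triples with $\|A-I\|<r$ and $\|\Gamma-I\|<r$. The next lemma fixes the constant $r$ in Proposition \ref{prop}. It shows that $G$ is smooth in $A$, however irregular the boundary of $K$ may be.

\begin{lemma}\label{le4}
There is $r\in(0,1/4]$, depending only on $D$, such that $G$ is smooth on $\mathcal O(r)$ and satisfies $\nabla_\Gamma G=\frac12\nabla_s^2G$. For $l_1+l_2+l_3\le3$,
\begin{equation}\label{deriv}
\|\nabla_s^{l_1}\nabla_A^{l_2}\nabla_\Gamma^{l_3}G\|\le C\tau^{l_1}h^{2l_2+2l_3}G^*\qquad\text{on }\mathcal O(r).
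\end{equation}
\end{lemma}

\begin{proof}
Let $K_A=K+\{z:z'A^{-1}z\le x^2\}$. This is a closed convex set, and $\{f(\cdot,A)\ge0\}$ differs from $K_A^c$ by a Lebesgue null set. For $z\in K_I^c$, let $\pi(z)$ be the nearest point of $K$ and put $\theta(z)=(z-\pi(z))/\|z-\pi(z)\|$. The map $z-\pi(z)$ is $1$-Lipschitz and has norm greater than $x$. So $\theta(z)$ is locally Lipschitz, and its derivative $\nabla\theta$ has operator norm at most $1/x$ almost everywhere. Define
\[
b_A(\theta)=\frac{A\theta}{(\theta'A\theta)^{1/2}}-\frac{\theta}{\|\theta\|},\qquad \Psi_A(z)=z+x\,b_A(\theta(z)).
\]

We claim that $\Psi_A$ is a bijection from $K_I^c$ onto $K_A^c$. A point outside a closed convex set is uniquely a boundary point plus a positive multiple of a unit outer normal at that point. A linear function is maximized on a sum of sets exactly at the sums of maximizers. It follows that each point of $K_A^c$ has a unique representation
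\[
w+xA\theta/(\theta'A\theta)^{1/2}+\lambda\theta,
\]
where $w\in K$, $\theta$ is a unit outer normal of $K$ at $w$, and $\lambda>0$. Conversely, every such triple $(w,\theta,\lambda)$ gives a point of $K_A^c$. The map $\Psi_A$ sends the point of $K_I^c$ with a given triple to the point of $K_A^c$ with the same triple. This proves the claim.

The Jacobian of $\Psi_A$ is
\[
\mathcal J_A(z)=\det\big(I+\nabla b_A(\theta(z))\;x\nabla\theta(z)\big).
\]
The function $b_A(\theta)$ is smooth near $A=I$, $\|\theta\|=1$, and $b_I\equiv0$. Hence, for small $r$, we have $1/2\le\mathcal J_A\le2$, the derivatives of $\mathcal J_A$ in $A$ of any fixed order are $O(1)$, and those of $\Psi_A$ are $O(x)$. These bounds are uniform in $z$ and $K$. Let $\varphi_\Gamma$ be the $N(0,\Gamma)$ density. The change of variables formula for injective locally Lipschitz maps gives
\[
G(s,A,\Gamma)=\int_{K_I^c}\varphi_\Gamma(\Psi_A(z)-s)\,\mathcal J_A(z)\,dz .
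\]
The domain no longer depends on $A$, and we may differentiate under the integral sign. The identity $\nabla_\Gamma G=\frac12\nabla_s^2G$ is the heat equation for $\varphi_\Gamma$. The derivative of order $(l_1,l_2,l_3)$ of the integrand is at most the integrand itself times
\[
C(1+x)^{l_2}\big(1+\|\Psi_A(z)-s\|\big)^{l_1+l_2+2l_3}.
\]
Changing variables back and using Lemma \ref{le1}(i) gives the bound $C(1+x)^{l_2}\tau^{l_1+l_2+2l_3}G^*$. This implies (\ref{deriv}).
\end{proof}

Integrating the first-order bounds for $\log G^*$ along a segment shows that, for two points of $\mathcal O(r)$,
\begin{equation}\label{loglip}
\Big|\log\frac{G^*(s,A,\Gamma)}{G^*(s_1,A_1,\Gamma_1)}\Big|\le C\big(\tau\|s-s_1\|+h^2\|A-A_1\|+h^2\|\Gamma-\Gamma_1\|\big).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop}]
We drop the hats. Put $\kappa=64/r$ and $\ell=\kappa\eps/(\tau h^2)$. Call $\xi_i$ \emph{small} if $\|\xi_i\|\le\ell$. Let $\mathcal F_i$ be generated by $\xi_iI\{\|\xi_i\|>\ell\}$, and let $\mathcal F$ be generated by all the $\mathcal F_i$. Define
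\[
s_i=\ep(\xi_i\mid\mathcal F_i),\quad A_i=\ep(\xi_i\xi_i'\mid\mathcal F_i),\quad \Gamma_i=A_i-s_is_i',\quad M_i=\ep\xi_i\xi_i',
\]
and
\[
\Omega_j=\sum_{i\le j}(s_i,A_i,\Gamma_i)+\sum_{i>j}(0,M_i,M_i),\qquad 0\le j\le N .
\]
This process has independent increments. Let $E_1$ be the event that $\Omega_j\in\mathcal O(r/2)$ for all $j$.

\emph{Step 1: the exceptional events.} Let $\zeta_i$ be independent centered real variables with $|\zeta_i|\le2$ and $\sum\ep\zeta_i^2\le\eps$. Put $\lambda=8Da/r$. Then $\ep\cosh(\lambda\sum\zeta_i)\le e^{C\eps}$, and Doob's inequality for the submartingale $\cosh(\lambda\sum_{i\le j}\zeta_i)-1$ gives
\[
\pr\Big(\max_j\Big|\sum_{i\le j}\zeta_i\Big|\ge\frac{rh^2}{8D}\Big)\le\frac{C\eps}{\cosh(ah^2)-1}\le C\eps e^{-\tau^2}.
\]
By (\ref{hyp}) and Jensen's inequality, this applies to each entry of $h^2(\xi_i\xi_i'-M_i)$, of $h^2(A_i-M_i)$ and of $h^2(s_is_i'-\ep s_is_i')$. So, outside an event of probability $C\eps e^{-\tau^2}$, all partial sums of $\xi_i\xi_i'-M_i$, $A_i-M_i$ and $s_is_i'-\ep s_is_i'$ have norm less than $r/8$.

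When $\xi_i$ is small, $s_i$ is a fixed vector of norm at most $\ell$. Otherwise $s_i=\xi_i$. Thus
\[
\ep\|s_i\|^2\le\ell\,\|\ep\xi_iI\{\|\xi_i\|\le\ell\}\|+\ep\|\xi_i\|^2I\{\|\xi_i\|>\ell\}\le\ell\|\ep\xi_i\|+2\ep\|\xi_i\|^3/\ell .
\]
By (\ref{hyp}), $\sum\ep\|s_i\|^2\le\ell\eps+2/\kappa\le r/16$. Also $\|\sum M_i-I\|\le\eps\le r/8$. These estimates show that
\begin{equation}\label{bad}
\pr(E_0^c)+\pr(E_1^c)\le C\eps e^{-\tau^2}.
\end{equation}

\emph{Step 2: the larger summands.} Let $\nu$ be the first $j$ with $\Omega_j\notin\mathcal O(r/2)$, with $\nu=N$ if there is none. The $i$th increment of the process is $(s_i,\,A_i-M_i,\,\Gamma_i-M_i)$. Put
\[
\alpha_i=\tau\|s_i\|\le\sqrt a,\qquad \beta_i=h^2(\tr A_i+\tr M_i)\le2\rho^2=r/2 .
\]
Both matrix components of the increment have norm at most $\beta_i/h^2$. Hence on $\{\nu\ge i\}$ the segment from $\Omega_{i-1}$ to $\Omega_i$ lies in $\mathcal O(r)$. By (\ref{loglip}), $G^*\le CG^*(\Omega_{i-1})$ on this segment. Taylor's formula and (\ref{deriv}) give, on $\{\nu\ge i\}$,
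\begin{align*}
G(\Omega_i)-G(\Omega_{i-1})={}&\langle\nabla_sG,s_i\rangle+\langle\nabla_AG+\nabla_\Gamma G,A_i-M_i\rangle+\big\langle\tfrac12\nabla_s^2G-\nabla_\Gamma G,\,s_is_i'\big\rangle\\
&+O(\alpha_i^3+\alpha_i\beta_i+\beta_i^2)\,G^*(\Omega_{i-1}),
\end{align*}
where the derivatives are evaluated at $\Omega_{i-1}$. The third term is zero by Lemma \ref{le4}. Given $\mathcal F_1,\dots,\mathcal F_{i-1}$, the second term has mean zero, and the first has mean $O(\tau\|\ep\xi_i\|)G^*(\Omega_{i-1})$. By the inequalities of Jensen and H\"older,
\[
\tau\|\ep\xi_i\|+\ep(\alpha_i^3+\alpha_i\beta_i+\beta_i^2)\le C\epsilon_i,\qquad
\epsilon_i=\tau\|\ep\xi_i\|+\tau h^2\ep\|\xi_i\|^3+h^4\ep\|\xi_i\|^4 .
\]
So the numbers $g_i=\ep G^*(\Omega_{i\wedge\nu})$ satisfy $|g_i-g_{i-1}|\le C\epsilon_ig_{i-1}$. Since $\sum\epsilon_i\le\eps$, we get $g_N=(1+O(\eps))g_0$. By (\ref{loglip}) and (\ref{hyp}), $g_0=(1+O(\eps))G^*(0,I,I)=(1+O(\eps))\gamma^*$. Together with (\ref{bad}), this gives
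\begin{equation}\label{lind}
\big|\ep[G(\Omega_N);E_1]-\gamma\big|\le C\eps\gamma^* .
\end{equation}

\emph{Step 3: the small summands.} Condition on $\mathcal F$ and suppose that $E_1$, which belongs to $\mathcal F$, occurs. Write $\Omega_N=(s,A,\Gamma)$. The small summands are conditionally independent and bounded by $\ell$. Their sum $U$ has conditional covariance matrix $\Gamma$, and the sum of their conditional second moments is at most $\tr A\le2D$. The vector $S-U$ is $\mathcal F$-measurable and $\ep(S\mid\mathcal F)=s$. Also $W=A+H$, with $H$ as in Lemma \ref{le3}.

The function $g(z)=f(S-U+z,A)$ is regular, and the Gaussian probability $\pr(g(Y)\ge0)$ in Lemmas \ref{le2} and \ref{le3} equals $G(\Omega_N)$. Since $\tau^3\ell\le a\kappa\eps$, Lemma \ref{le2} gives
\[
|\pr(g(U)\ge0\mid\mathcal F)-G(\Omega_N)|\le C\eps G^*(\Omega_N).
\]
Let $|u|\le\eps/\tau$. By (\ref{lip}), on $E_0$ the events $\{f(S,W)\ge u\}$ and $\{g(U)\ge0\}$ can differ only if $|g(U)|\le\eps/\tau+x\|H\|$. By Lemma \ref{le3} with $b=\kappa\eps$, this has conditional probability at most $C\eps G^*(\Omega_N)$. Taking expectations over $E_1$ and using (\ref{bad}) and (\ref{lind}) proves (\ref{pa}).

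\emph{Step 4: proof of (\ref{pb}).} If $f(S,W)\ge-u$, then $f(S+v,W)\ge0$ for one of the $2D$ vectors $v=\sqrt D\,ue$, with $e$ a signed coordinate vector. The function $f(\cdot+v,\cdot)$ is the function $f$ that belongs to the set $K-v$. By (\ref{pa}) for this set and Lemma \ref{le1}(ii),
\[
\pr(f(S+v,W)\ge0,\ E_0)\le C\pr^*(f(Z+v,I)\ge0)\le Ce^{C\tau u}\gamma^* .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

For positive definite matrices $A_1$ and $A_2$,
\[
\min_z\sum_{j=1}^2(y_j-z)'A_j^{-1}(y_j-z)=(y_1-y_2)'(A_1+A_2)^{-1}(y_1-y_2).
\]
So, for $K=\{z_1=z_2\}$, we have $T_K^2=T_n^2$, the variable $\tilde T_K^2$ is $\chi_d^2(\delta^2)$, and the two definitions of $\delta$ agree. The set $K$ has no interior points. Since $\tau\le h$, the minimum in (\ref{Lyap}) is at most $2(h\|\xi_{ji}\|)^{p-2}$ for $2<p\le3$. For $3<p\le4$ it is at most $\tau\|\xi_{ji}\|+(h\|\xi_{ji}\|)^{p-2}$. Thus $\Delta\le C\eps_p$, and the last assertion of Theorem \ref{th3} applies. \qed

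\subsection{Proof of Theorem \ref{th2}}

Part (i) follows from Theorem \ref{th1} with $\min(p,4)$ in place of $p$. When $p>4$, note that the first condition in (\ref{range}) implies $h^4/n\to0$.

For (ii), drop the subscript $n$ and put $t=x-\delta$, so that $\tau=1+t$. Then
\[
\gamma=\pr(\chi_1^2(\delta^2)\ge x^2)=\bar\Phi(t)+\bar\Phi(x+\delta)\le2\bar\Phi(t).
\]
Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ with mean zero and variance one. Put $S=n^{-1/2}\sum\zeta_i$, and let $V$ be their sample variance, with divisor $n$. Take $X_{1i}=\zeta_i+\delta\{(1+\sigma^2)/n\}^{1/2}$ and $X_{2i}\sim N(0,\sigma^2)$. The noncentrality is $\delta^2$. As $\sigma\to0$ with $n$ fixed, $T_n^2\to(S+\delta)^2/V$ on $\{V>0\}$. By Fatou's lemma we may choose $\sigma=\sigma_n>0$ so that $\pr(T_n^2\ge x^2)\ge(1-1/n)P_n$, where
\[
P_n=\pr(S+\delta>x\sqrt V,\ V>0).
\]
It suffices to choose $\zeta_i$, with bounded $p$th moment, so that $\limsup P_n/\gamma>1$. Along a subsequence, one of the following cases holds for some $c_1>0$.

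\emph{Case 1: $\tau^2(1+x)\ge c_1\sqrt n$.} Since $x=o(\sqrt n)$, we have $t\to\infty$, and eventually $t^2x\ge c_1\sqrt n/2$. Fix $\kappa>0$, and let $\zeta_i$ be the centered variable whose two values are the roots of $\zeta^2=1-\kappa\zeta$. It has variance one and third moment $-\kappa$. Moreover $V=1-\kappa S/\sqrt n-S^2/n$, so $\sqrt V\le1-\kappa S/(2\sqrt n)$. Therefore
\[
P_n\ge\pr(S>s)-\pr(V=0),\qquad s=\frac{t}{1+\kappa x/(2\sqrt n)} .
\]
The probability $\pr(V=0)$ is exponentially small in $n$, and so it is $o(\bar\Phi(t))$. Cram\'er's theorem for bounded i.i.d.\ variables [Petrov (1975), Chapter VIII] states that, for $0\le s=o(\sqrt n)$,
\[
\pr(S>s)=(1+o(1))\,\bar\Phi(s)\exp\{(\ep\zeta_1^3/6+o(1))\,s^3/\sqrt n\}.
\]
We have $\bar\Phi(s)\ge\bar\Phi(t)e^{(t^2-s^2)/2}$, $t^2-s^2\sim\kappa t^2x/\sqrt n$ and $s^3\le t^2x$. Hence
\[
\pr(S>s)\ge(1+o(1))\,\bar\Phi(t)\exp\{(1/3+o(1))\,\kappa t^2x/\sqrt n\}.
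\]
If $\kappa$ is a large enough constant, this is eventually at least $3\bar\Phi(t)$. Thus $\limsup P_n/\gamma\ge3/2$.

\emph{Case 2: $\tau^2(1+x)=o(\sqrt n)$ and $h^2=\tau(1+x)\ge c_1n^{1-2/p}$.} Now $x\to\infty$ and $h^2=o(\sqrt n)$. Fix $B\ge1$, and put $q=1/(10n)$ and $b=B\sqrt n/h$. Let $\zeta_i=-b$ with probability $q$, and otherwise let $\zeta_i$ be $N(w,v^2)$. Here $w=qb/(1-q)$, and $v$ is chosen to make the variance one. Since $qb^2=B^2/(10h^2)\to0$ and $b\to\infty$, for large $n$ we have $0<v^2\le1-B^2/(20h^2)$. The $p$th moment is bounded, because $qb^p\le B^pc_1^{-p/2}$.

With probability at least $0.9$, all the $\zeta_i$ come from the normal component. Given this, the event $S+\delta>x\sqrt V$ has the probability of $Z+\delta_1>x(\chi_{n-1}^2/n)^{1/2}$, where $Z$ is standard normal and independent of $\chi^2_{n-1}$, and
\[
\delta_1=\frac{\delta+\sqrt n\,w}{v}\ge\delta+\frac{\delta B^2}{40h^2}+\frac{B}{10h}\ge\delta+\frac{B(\delta+\tau)}{40h^2}=\delta+\frac{B}{40\tau}.
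\]
We used $\tau\le h$ and $\delta+\tau=1+x$. As $h^2=o(\sqrt n)$, we have $\pr(\chi^2_{n-1}/n\le1+h^{-2})\to1$. Also $x/(2h^2)\le1/(2\tau)$. With $M=B/40-1/2$, it follows that
\[
P_n\ge(0.9-o(1))\,\bar\Phi(t-M/\tau).
\]
If $M$ is large enough, then $\bar\Phi(t-M/\tau)\ge\min\{0.9,\,3\bar\Phi(t)\}$ for all $t\ge0$. This is clear if $t-M/\tau\le-2$. Otherwise, the normal hazard rate at $u\ge-2$ is at least $c(3+u)$, and its integral over $[t-M/\tau,\,t]$ is at least $cM/2$. Finally, $\gamma\le\min\{1/2+o(1),\,2\bar\Phi(t)\}$, because $x\to\infty$. Hence $\limsup P_n/\gamma\ge0.9\times1.5>1$. \qed

\subsection{Proof of Theorem \ref{th4}}

We have $h^2\le(1+x_m)^2\le C(1+\log m)$, whatever the value of $\delta_i$. Theorem \ref{th1} with $p=3$ gives $p_i:=\pr(T_{ni}^2\ge x_m^2)=(1+O(\eta_n))\gamma_i$, uniformly in $i$ and in the means. This proves (i).

For (ii), put $\Lambda=\sum\gamma_i$. For large $n$, both $1-p_i$ and $1-\gamma_i$ are at most $e^{-\gamma_i/2}$. Replacing one factor at a time,
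\[
\Big|\prod(1-p_i)-\prod(1-\gamma_i)\Big|\le C\eta_n\Lambda e^{-(\Lambda-1)/2}\le C\eta_n .
\]

For (iii), note that $x_m^2\sim2\log m$ and $\bar\Phi(x_m-\delta_i)\le\gamma_i\le\pr(\chi_d\ge x_m-\delta_i)$. So $\gamma_i=m^{-(1-\sqrt\lambda)_+^2+o(1)}$ at each non-null location. The sum of $\gamma_i$ over these locations tends to infinity if $\lambda>(1-\sqrt{1-\beta})^2$, and to zero if $\lambda<(1-\sqrt{1-\beta})^2$. The product of $1-\gamma_i$ over the null locations tends to $1-\alpha$. Now apply (ii). \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bentkus, V. (2005). A Lyapunov-type bound in $\R^d$. \emph{Theory Probab. Appl.} \textbf{49} 311--323.
\item Bentkus, V. and G\"otze, F. (1996). The Berry--Esseen bound for Student's statistic. \emph{Ann. Probab.} \textbf{24} 491--503.
\item Bentkus, V., Jing, B.-Y., Shao, Q.-M. and Zhou, W. (2007). Limiting distributions of the non-central $t$-statistic and their applications to the power of $t$-tests under non-normality. \emph{Bernoulli} \textbf{13} 346--364.
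\item Cai, Z.-J. and Fang, X. (2026). Third-moment $p$-Wasserstein bounds for self-normalized central limit theorems. arXiv:2612.12753.
\item Delaigle, A., Hall, P. and Jin, J. (2011). Robustness and accuracy of methods for high dimensional data analysis based on Student's $t$-statistic. \emph{J. R. Stat. Soc. Ser. B} \textbf{73} 283--301.
\item Dembo, A. and Shao, Q.-M. (2006). Large and moderate deviations for Hotelling's $T^2$-statistic. \emph{Electron. Commun. Probab.} \textbf{11} 149--159.
\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} \textbf{32} 962--994.
\item Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? \emph{J. Amer. Statist. Assoc.} \textbf{102} 1282--1288.
\item Gao, L., Shao, Q.-M. and Shi, J. (2022). Refined Cram\'er-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. \emph{Ann. Statist.} \textbf{50} 673--697.
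\item James, G. S. (1954). Tests of linear hypotheses in univariate and multivariate analysis when the ratios of the population variances are unknown. \emph{Biometrika} \textbf{41} 19--43.
\item Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026). A geometric proof of multivariate self-normalized moderate deviations via ridge regularization. arXiv:2611.05822.
\item Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.} \textbf{31} 2167--2215.
\item Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Sharp moderate deviations and uniform Berry--Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. arXiv:2611.08074.
\item Liu, W. and Shao, Q.-M. (2013). A Cram\'er moderate deviation theorem for Hotelling's $T^2$-statistic with applications to global tests. \emph{Ann. Statist.} \textbf{41} 296--322.
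\item Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer, New York.
\item Pinelis, I. and Molzon, R. (2016). Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. \emph{Electron. J. Stat.} \textbf{10} 1001--1063.
\item Shao, Q.-M. (1999). A Cram\'er type large deviation result for Student's $t$-statistic. \emph{J. Theoret. Probab.} \textbf{12} 385--398.
\item von Bahr, B. (1967). Multi-dimensional integral limit theorems for large deviations. \emph{Ark. Mat.} \textbf{7} 89--99.
\item Wang, Q. and Hall, P. (2009). Relative errors in central limit theorems for Student's $t$ statistic, with applications. \emph{Statist. Sinica} \textbf{19} 343--354.
\end{list}

\end{document}
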